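# Doubt Is Not Enough: A Cubic Law for Abstention in Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkarmi, Huang and Liu showed that the option to abstain never hurts a principal who classifies strategic agents. Their one-dimensional simulations suggest that it also reduces the *harm*, the loss added by manipulation. We determine how far the harm can be reduced. Agents move a distance at most $K$ under an arbitrary translation-invariant cost. Features follow a Gaussian mixture, and labels come from an arbitrary concept with Gaussian input noise, both of scale at least $\sigma$. Without abstention, the worst-case harm has order $(K/\sigma)^2$, and we show that no rule based only on the classifier's confidence improves this order. We construct abstention rules with harm $O((K/\sigma)^3)$, where the constant is independent of the dimension, the concept and the cost. A matching lower bound holds even if the principal may replace the classifier and randomize. Averaged over the abstention cost, the tight order is $(K/\sigma)^5$.

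## 1 Introduction

A deployed classifier changes the data it receives. Loan applicants adjust their records, and malware authors edit the signatures that a detector examines. Strategic classification [9] models this as a Stackelberg game in which a principal commits to a rule and agents pay to alter their features.

For a linear boundary and a norm cost, shifting the boundary undoes the manipulation completely [14, 16]. Nonlinear boundaries behave differently. Trachtenberg and Rosenfeld [16] showed that the set of approved agents cannot be a narrow strip or have a sharp convex corner, so some loss is unavoidable. Other work gives training algorithms for nonlinear classifiers [7] and shows that randomization can beat every deterministic classifier [2, 8]. We know of no earlier tight rate for the unavoidable loss on general noisy concepts.

Abstention gives the principal another instrument. With truthful agents, the optimal rule abstains when confidence is low [4]. Alkarmi, Huang and Liu [1] brought abstention into the strategic game and proved that it can only lower the principal's loss. They solved a one-dimensional example with confidence thresholds and simulated the harm under noisy labels. They left multi-dimensional Gaussian features and a rigorous treatment of noise as future work. Later papers study sequences of selective classifiers [10] and the information that abstentions leak [6].

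We ask how far the guarantee of [1] can be strengthened in the setting it left open. Write $\kappa=K/\sigma$ for the agents' reach relative to the noise. We obtain the following results.

1. **Confidence is not enough.** The worst-case harm without abstention is $\Theta(\kappa^2)$. It remains $\Theta(\kappa^2)$ for the best confidence-based policy, a class that includes the threshold rules of [1] for the Bayes score.
2. **Optimal abstention gains one order.** With the Bayes classifier held fixed, an explicit rule has harm $O(\kappa^3)$ in every dimension. If abstaining costs at most $1/2$, the bound is $5\kappa^3$ and no unqualified agent manipulates. No margin condition or regularity of the decision boundary is needed.
3. **Nothing gains more.** There are instances on which every policy, including randomized ones, has harm $\Omega(\kappa^3)$. After averaging over the abstention cost, the upper and lower bounds both become $\kappa^5$.

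Under the quadratic cost $\gamma|z-x|^2$ of [1], abstention therefore improves the worst-case decay of the harm from $\gamma^{-1}$ to exactly $\gamma^{-3/2}$.

Several ingredients are classical. Our main rule is a morphological erosion [15], akin to rejection rules in adversarial robustness [17]. Level sets with nonvanishing gradient are known to be unchanged by opening with small balls [18]. Our task is to control all level sets, for all costs, uniformly in the dimension. For this we use the Gaussian rotation of Maurey and Pisier [13], which Kane [11] applied to threshold functions. The new step is to bound the error of an opening by a Jensen gap of the support function of the agents' feasible moves. Stationarity of the rotation makes this gap cubic on average.

Section 2 sets up the game. Section 3 gives the upper bounds, and Section 4 gives the matching examples. Section 5 discusses the harm reduction measured in [1], and Section 6 concludes. Proofs not given in the text are in the appendices.

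## 2 Problem Formulation

An agent has features $x\in\mathbb R^d$ and a label $y\in\{0,1\}$, with posterior $\eta(x)=\Pr(y=1\mid x)$. As in [1], the principal announces a classifier $f$ and an abstention function $r$, both $\{0,1\}$-valued, where $r=0$ means abstention. The agent reports a point $\hat x\in\mathbb R^d$ maximizing
$$U(z\mid x)=f(z)r(z)-C(z-x).$$
It is *approved* if $f(\hat x)r(\hat x)=1$, and it chooses approval when indifferent. The principal pays $1$ for a wrong label and $c\in(0,1]$ for an abstention. Its expected loss is $L(f,r)$.

The cost $C:\mathbb R^d\to[0,\infty]$ is known, lower semicontinuous, and zero only at the origin. Its *reach set* $R=\{v:C(v)\le1\}$ lies in the Euclidean ball of radius $K$ about the origin. Thus $R$ is compact and contains $0$, but it need not be convex or symmetric. The cost $\gamma|v|^2$ has $K=1/\sqrt\gamma$. The support function $h_R(p)=\max_{v\in R}p\cdot v$ is nonnegative and $K$-Lipschitz.

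**Definition 2.1.** Let $\xi$ and $\varepsilon$ be standard Gaussian vectors. An instance is *$\sigma$-noisy* if:

- $x=W+\sigma\xi$ for some random vector $W$ independent of $\xi$;
- $\eta(x)=\mathbb E_\varepsilon\,\psi(x+\sigma\varepsilon)$ for some measurable $\psi:\mathbb R^d\to[0,1]$.

The first condition covers all mixtures of Gaussians with covariances at least $\sigma^2I$. The second covers labels $y=\mathbf 1\{x+\sigma\varepsilon\in\Omega\}$ for any measurable set $\Omega$. The simulations of [1] use this label model with $\Omega$ a half-line. In proofs we rescale so that $\sigma=1$ and $\kappa=K$.

We fix the Bayes classifier $f=\mathbf 1\{\eta\ge1/2\}$. Against truthful agents, the least possible loss is $L^*=\mathbb E\min(\eta,1-\eta,c)$. It is attained by Chow's rule $r^*$, which approves exactly when $g\ge0$, where
$$\theta=\max(1/2,\,1-c),\qquad g=\eta-\theta .$$
Following [1], we measure harm against the corresponding truthful optimum:
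$$H(r)=L(f,r)-L^*,\qquad H_{\rm abst}=\inf_rH(r),\qquad H_{\rm none}=L(f,1)-\mathbb E\min(\eta,1-\eta).$$

Our lower bounds allow a stronger principal. A *policy* assigns to each report $z$ a distribution over a positive decision, a negative decision and abstention. If $q(z)$ is the probability of a positive decision, agents maximize $q(z)-C(z-x)$. A policy is *confidence-based* if $q(z)$ depends only on $\eta(z)$.

Let $H_{\rm all}$ and $H_{\rm conf}$ be the infima of the loss minus $L^*$ over all policies and over confidence-based policies. Infima range over rules that admit measurable best responses. The lower bounds on $H_{\rm all}$ and $H_{\rm conf}$ hold under any tie-breaking. Clearly $H_{\rm all}\le H_{\rm abst}$ and $H_{\rm conf}\le H(r^*)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $t_\pm=\max(\pm t,0)$.

## 3 Abstention Rules for a Fixed Classifier

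### 3.1 Best Responses and the Principal's Loss

For a closed set $A\subseteq\{g\ge0\}$, let $r_A$ equal $1$ on $A\cup\{\eta<1-\theta\}$ and $0$ elsewhere. Under $r_A$, the approved agents are those in $A-R=\{z-v:z\in A,\ v\in R\}$, and all others report truthfully. Chow's rule is the case $A=\{g\ge0\}$.

**Lemma 3.1.**

(a) *If a policy approves the agent $x$ with probability $a(x)=q(\hat x)$, its harm is at least $\mathbb E\,\mathcal E(x)$, where $\mathcal E=g_+(1-a)+g_-a$.*

(b) *Let $S=A-R$. If $c\le1/2$ or $S\supseteq\{g\ge0\}$, then $H(r_A)\le\mathbb E[g_+\mathbf 1_{S^c}+2g_-\mathbf 1_S]$.*

*Proof.* Compared with the better of the other two outcomes, approval saves $G=\min(\eta,c)-(1-\eta)$. As a function of $\eta$, $G$ vanishes at $\theta$ and has slopes in $[1,2]$. Hence $g_\pm\le G_\pm\le2g_\pm$. The excess loss at $x$ is at least $G_+(1-a)+G_-a$, which gives (a).

Under $r_A$, an approved agent has excess loss $G_-\le2g_-$. An unapproved agent with $g<0$ receives its optimal outcome. An unapproved agent with $g\ge0$ meets an abstention, at excess loss $c-(1-\eta)$, which equals $g$ when $c\le1/2$. ∎

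### 3.2 The Cubic Upper Bound

The *strict rule* approves a report only if every agent able to make it deserves approval. It is $r_A$ with
$$A=\{z:\ \eta(z-v)\ge\theta\ \text{ for all }v\in R\}.$$
It does not depend on the distribution of the features. Its analysis uses the following estimates.

**Lemma 3.2.** *Let $\sigma=1$.*

(a) *At every point, $|\nabla\eta|^2+\frac12\|D^2\eta\|^2+\frac16\|D^3\eta\|^2\le\frac14$.*

(b) *Let $Z$ be a standard Gaussian vector independent of $(W,\xi)$, and put*
$$X_s=W+\xi\cos s+Z\sin s,\qquad \varphi(s)=g(X_s),\qquad V(s)=\nabla\eta(X_s).$$
*The process $X_s$ is stationary, with $X_0=x$ and $X_0'=Z$. Moreover,*
$$\mathbb E\,\varphi''(0)^2\le\tfrac32,\qquad \mathbb E|V''(0)|^2\le\tfrac92,\qquad \mathbb E\,\varphi'''(0)^2\le\tfrac{45}2 .$$

Let $Y$ be $\varphi$ or $V$, and let $F$ be $\Lambda$-Lipschitz. Stationarity gives $\mathbb EF(Y(0))=\mathbb EF(Y(t))$. Since $Y(t)-Y(0)-tY'(0)=\int_0^t(t-s)Y''(s)\,ds$, it follows that
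$$\mathbb E\big[F(Y(0)+tY'(0))-F(Y(0))\big]\le\tfrac12\Lambda t^2\,\mathbb E|Y''(0)|.\tag{1}$$
The bound is quadratic in $t$ even though $F$ may have kinks.

**Theorem 3.3.** *Consider any $\sigma$-noisy instance in any dimension. Under the strict rule $r$, no agent with $\eta(x)<\theta$ manipulates, and*
$$H(r)\le5\kappa^3\quad\text{for every }c\le\tfrac12,\qquad\qquad \int_0^{1/2}H(r)\,dc\le4\kappa^5 .$$
*In the integral, $r$ is the strict rule for the abstention cost $c$.*

*Proof.* The agent $x$ is approved exactly when $\eta^\circ(x)\ge\theta$, where
$$\eta^\circ(x)=\max_{u\in R}\min_{v\in R}\eta(x+u-v)$$
is the morphological opening of $\eta$. Taking $v=u$ shows that $\delta:=\eta-\eta^\circ\ge0$. So agents with $\eta<\theta$ cannot be approved and do not move. By Lemma 3.1(b), $H(r)\le\mathbb E[g\,\mathbf 1\{0\le g<\delta\}]$. Since $g=\eta-1+c$ and $\delta$ does not depend on $c$,
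$$H(r)\le\mathbb E\delta,\qquad\int_0^{1/2}H(r)\,dc\le\tfrac12\mathbb E\delta^2.\tag{2}$$

Fix $x$, and put $p=\nabla\eta(x)$ and $Q=D^2\eta(x)$. Choose $u\in R$ with $p\cdot u=h_R(p)$. Then choose $v\in R$ minimizing $\eta(x+u-v)$, and let $w=u-v$. We have $|w|\le2K$, $p\cdot w\ge0$, and $\delta(x)\le\eta(x)-\eta(x+w)$. Taylor expansions of first and second order, with remainders bounded by Lemma 3.2(a), give
$$\delta(x)\le\sqrt2\,K^2,\qquad\delta(x)\le K|Qw|-p\cdot w+\tfrac43\sqrt{\tfrac32}\,K^3.\tag{3}$$

Set $t=K\sqrt{\pi/2}$ and consider the Jensen gap
$$J(x)=\mathbb E_Z\,h_R(p+tQZ)-h_R(p).$$
For every vector $p'$,
$$h_R(p')\ge\max(p'\cdot u,\;p'\cdot v)=p'\cdot u-\tfrac12p'\cdot w+\tfrac12|p'\cdot w|.$$
Take $p'=p+tQZ$. By symmetry of $Z$, we have $\mathbb E_Z|p'\cdot w|\ge t\,\mathbb E_Z|Z\cdot Qw|=K|Qw|$. Therefore
$$2J(x)\ge K|Qw|-p\cdot w.\tag{4}$$

Now average over $x$. Since $p=V(0)$ and $QZ=V'(0)$, inequality (1) with $F=h_R$ gives $2\,\mathbb EJ\le Kt^2\sqrt{9/2}$. Combining this with (3) and (4),
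$$\mathbb E\delta\le\Big(\tfrac\pi2\sqrt{\tfrac92}+\tfrac43\sqrt{\tfrac32}\Big)K^3\le5K^3 .$$
The first bound in (3) then gives $\frac12\mathbb E\delta^2\le\frac52\sqrt2\,K^5\le4K^5$. Both claims follow from (2). ∎

In particular, the expected manipulation by unqualified agents, the measure of deterrence used in [1], is zero for every $K$. Qualified agents may still have to move.

### 3.3 Comparison of Threshold and Gradient Rules

A principal who ignores manipulation suffers at most quadratic harm.

**Proposition 3.4.** *Every $\sigma$-noisy instance satisfies $H(r^*)\le10\kappa^2$ for all $c$, and $H_{\rm none}\le10\kappa^2$.*

Evaluating the strict rule requires minimizing $\eta$ over a neighborhood. The cubic order can also be reached using only derivatives at the report. Define
$$b(z)=K^2\|D^2\eta(z)\|_{\rm op}+2\kappa^3,\qquad A_\mu=\{z:\ g(z)\ge0,\ \ g(z)-h_R(\nabla\eta(z))+\mu\,b(z)\ge0\}.$$

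**Theorem 3.5.** *Consider any $\sigma$-noisy instance in any dimension.*

(i) *If $c\le1/2$, then $H(r_{A_0})\le3000\,\kappa^3$.*

(ii) *For every $c\in(0,1]$, the rule $r_{A_3}$ approves all agents with $\eta\ge\theta$, and $H(r_{A_3})\le3000\,\kappa^3$.*

We have not optimized the constant. Under the quadratic cost, the rule in (i) approves $z$ exactly when
$$\eta(z)-K|\nabla\eta(z)|\ge1-c .$$
It thresholds the linearized distance to the boundary, a quantity familiar from [12], and needs one gradient evaluation. Part (ii) extends the cubic bound to abstention costs above $1/2$.

**Remark 3.6.** Agents' responses to a policy do not depend on the labels. Replacing $\eta$ by an arbitrary posterior $\tilde\eta$ therefore changes each policy's loss, and also $L^*$, by at most $\mathbb E|\tilde\eta-\eta|$. So a principal who builds $f$ and $r$ from a smoothed estimate $\eta$ of the true posterior $\tilde\eta$ keeps the harm bounds above, up to an additive $2\,\mathbb E|\tilde\eta-\eta|$.

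## 4 Case Study: Lower Bounds for Gaussian Features

In this section $x\sim\mathcal N(0,I_d)$ and $\sigma=1$, and all instances are $1$-noisy. The examples work for any cost under which short moves in the manipulable features are cheap.

**Definition 4.1.** Let $1\le m\le d$ and $0<\rho\le1$, and write $\ell=\rho K$. A cost is *$(m,\rho)$-regular* if $R\subseteq\mathbb R^m\times\{0\}$, and $C(v)\le1/4$ for every $v$ in this subspace with $|v|\le\ell$.

The quadratic cost of [1] is $(d,\frac12)$-regular. It becomes $(1,\frac12)$-regular if only the first feature can be changed. Any cost equal to $\gamma$ times a positive power of a norm is $(d,\rho)$-regular, with $\rho$ independent of $\gamma$.

### 4.1 Confidence-Based Policies

**Theorem 4.2.** *Given $c$ and $\rho$, there are constants $\beta,K_0>0$ and a posterior depending only on $x_1$ with the following property. For all $m\le d$ and every $(m,\rho)$-regular cost with $K\le K_0$,*
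$$H_{\rm conf}\ge\beta K^2\qquad\text{and}\qquad H_{\rm abst}=0 .$$

The posterior in this example crosses $\theta$ steeply in one place and gently in another. To serve the qualified agents near the gentle crossing, the principal must approve scores close to $\theta$. Unqualified agents near the steep crossing can reach those scores cheaply. The example of [1] has a single crossing, so this conflict does not arise there.

### 4.2 Arbitrary Policies

**Theorem 4.3.** *Fix $c$, $m$ and $\rho$. There is $\beta>0$, depending only on these, such that the following hold for every $d\ge m$ and every $(m,\rho)$-regular cost with $K\le1$.*

(i) *Some posterior, depending on $K$, has $H_{\rm all}\ge\beta K^3$. Its function $\psi$ can be taken to be an indicator.*

(ii) *The posterior $\eta(x)=\frac34+\frac1{12}\cos x_1$ has $\int_0^{1/2}H_{\rm all}\,dc\ge\beta K^5$.*

(iii) *If $m\ge2$, then for each integer $n\ge2$ there are $\beta_n>0$ and a posterior, both independent of $K$, with $H_{\rm all}\ge\beta_nK^{3+1/n}$ for all small $K$.*

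In (i), the qualified agents form a ridge of width proportional to $K$, on which $g$ has size $K^2$. The principal either turns many of them away or admits many of their unqualified neighbors. Either choice costs order $K^3$. Part (iii) shows that the exponent cannot be raised even if the constant may depend on the instance.

### 4.3 The Harm Without Abstention and the Resulting Rates

**Proposition 4.4.** *Let $\eta(x)=\Phi(x_1)$, where $\Phi$ is the standard normal distribution function. For a regular cost with $K\le1$, we have $H_{\rm none}\ge\ell^2/9$ and $H_{\rm abst}=0$.*

*Proof.* This posterior comes from $\psi=\mathbf 1\{x_1\ge0\}$. Without abstention, agents with $-\ell\le x_1<0$ are approved. Hence
$$H_{\rm none}\ge\int_{-\ell}^0(1-2\Phi)\,d\Phi=\big(\Phi(\ell)-\tfrac12\big)^2\ge\ell^2/9 .$$
Choosing $u\in R$ with the largest first coordinate shows that $\eta^\circ=\eta$. The strict rule therefore has zero harm by Lemma 3.1(b). ∎

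Combining Sections 3 and 4 gives the exact orders.

**Corollary 4.5.** *Fix $c\in(0,1]$. In every dimension, the largest harm over $\sigma$-noisy instances and costs of reach at most $K$ is as follows, as $\kappa\to0$. The constants depend only on $c$.*

| Principal's options | Worst-case harm |
|---|---|
| No abstention | $\Theta(\kappa^2)$ |
| Any confidence-based policy | $\Theta(\kappa^2)$ |
| Any abstention function, classifier fixed | $\Theta(\kappa^3)$ |
| Any policy, including randomized ones | $\Theta(\kappa^3)$ |
| Either of the last two, integrated over $c\in(0,\frac12)$ | $\Theta(\kappa^5)$ |

*The same orders hold for the quadratic cost of [1] alone, with lower-bound constants that may also depend on $d$.*

For the first statement, use the lower bounds with $(m,\rho)=(1,\frac12)$. For the second, use $(d,\frac12)$.

## 5 Consequences for Harm Reduction

### 5.1 The Range of the Harm Reduction

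The simulations of [1] measure the harm under optimal threshold abstention minus the harm without abstention, and they report negative values. For unrestricted abstention, this quantity is $\Delta H=H_{\rm abst}-H_{\rm none}$.

**Proposition 5.1.** *If $c\ge1/2$, then $\Delta H\le0$. If $c<1/2$, every $\sigma$-noisy instance satisfies*
$$-10\kappa^2\le\Delta H\le5\kappa^3,$$
*and both orders are attained. For $c<1/2$, the difference $H_{\rm conf}-H_{\rm none}$ can be positive and of order $\kappa^2$.*

*Proof.* For $c\ge1/2$, the two truthful baselines coincide and $r\equiv1$ is available. For $c<1/2$, the bounds follow from Theorem 3.3 and Proposition 3.4, because harms are nonnegative. Proposition 4.4 attains the order of the lower bound. The posteriors built for Theorems 4.2 and 4.3(i) exceed $1/2$ everywhere when $c<1/2$ (Appendix B.1), so they have $H_{\rm none}=0$. They give the two positive examples. ∎

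Abstention can thus increase the harm. This is consistent with the guarantee of [1], because abstention lowers the truthful baseline as well as the strategic loss.

### 5.2 The Role of the Assumptions

Label noise is needed. For Gaussian features, a regular cost with $K\le1$, and the noiseless posterior $\eta=\mathbf 1\{|x_1|\le\ell/4\}$, Lemma B.1 with $\lambda=1-\theta$ gives $H_{\rm all}=\Omega(K)$.

Translation invariance cannot simply be dropped either. Take $d=1$, $x\sim\mathcal N(0,1)$ and $\eta=\Phi$. Let movement be free within an interval $I$ of length $K$ centered at $\Phi^{-1}(\theta)$, and impossible otherwise. All agents in $I$ have the same approval probability. By Lemma 3.1(a), every policy then has harm at least $\min(\mathbb E[g_+\mathbf 1_I],\mathbb E[g_-\mathbf 1_I])=\Omega(K^2)$.

## 6 Conclusion

For noisy labels and Gaussian features, abstention improves the worst-case harm of manipulation by exactly one power of the agents' reach. Achieving this requires more than the classifier's confidence, and for $c\le1/2$ its gradient is enough. Changing the classifier or randomizing gives no further order.

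Our upper bounds assume a known cost shared by all agents and reports ranging over all of $\mathbb R^d$. For a particular cost with many manipulable features, such as the Euclidean one, we determine the exponent but not the dependence of the best constant on $d$.

## A Supplement to Section 3

### A.1 Proof of Lemma 3.2

(a) Differentiating the Gaussian kernel gives $\partial^\nu\eta(x)=\mathbb E[\psi(x+\varepsilon)\,\mathrm{He}_\nu(\varepsilon)]$ for each multi-index $\nu$, where $\mathrm{He}_\nu$ is the Hermite polynomial. The functions $\mathrm{He}_\nu/\sqrt{\nu!}$ are orthonormal, so Bessel's inequality yields
$$\sum_{k\ge1}\frac{\|D^k\eta(x)\|^2}{k!}=\sum_{\nu\ne0}\frac{(\partial^\nu\eta(x))^2}{\nu!}\le\operatorname{Var}\psi(x+\varepsilon)\le\frac14 .$$

(b) Shifting $s$ rotates the pair $(\xi,Z)$, which preserves its law. This proves stationarity.

Condition on $W$. For a smooth bounded function $F$ with bounded derivatives, evaluated at $W+\xi$, put $\mathcal LF=\Delta F-\xi\cdot\nabla F$. We use two standard identities for the Ornstein–Uhlenbeck operator [5]:
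$$\mathbb E[F\,\mathcal LF]=-\mathbb E|\nabla F|^2,\qquad\mathbb E(\mathcal LF)^2=\mathbb E|\nabla F|^2+\mathbb E\|D^2F\|^2 .$$

The second derivative of $F(X_s)$ at $s=0$ is $D^2F[Z,Z]-\xi\cdot\nabla F$. Given $\xi$, it has mean $\mathcal LF$ and variance $2\|D^2F\|^2$. Its second moment is therefore $\mathbb E[|\nabla F|^2+3\|D^2F\|^2]$. For $F=\eta$, part (a) bounds this by $6/4$. Summing over $F=\partial_i\eta$ gives
$$\mathbb E|V''(0)|^2=\mathbb E\big[\|D^2\eta\|^2+3\|D^3\eta\|^2\big]\le18/4 .$$

Finally,
$$\varphi'''(0)=D^3\eta[Z,Z,Z]-3D^2\eta[Z,\xi]-\nabla\eta\cdot Z .$$
As a polynomial in $Z$, its Hermite component of degree three has second moment $6\|D^3\eta\|^2$. The remainder is the orthogonal linear term $\sum_iZ_i(3\mathcal L\partial_i\eta-\partial_i\eta)$. The two identities give
$$\mathbb E\,\varphi'''(0)^2=\mathbb E\big[15\|D^3\eta\|^2+15\|D^2\eta\|^2+|\nabla\eta|^2\big]\le90/4 .\qquad∎$$

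### A.2 Proof of Proposition 3.4

Under $r^*$, an approved agent with $g<0$ lies within distance $K$ of $\{g\ge0\}$. By Lemma 3.2(a), it has $|g|\le K|\nabla\eta|+K^2/(2\sqrt2)$. Doubling this and subtracting $|g|$ gives
$$|g|\le(2K|\nabla\eta|-|g|)_++K^2/\sqrt2 .$$

For $t=K\sqrt{2\pi}$, every $x$ satisfies $\mathbb E_Z|g+t\nabla\eta\cdot Z|\ge\max(|g|,\,2K|\nabla\eta|)$. Inequality (1), with $Y=\varphi$ and $F=|\cdot|$, then gives
$$\mathbb E(2K|\nabla\eta|-|g|)_+\le\pi\sqrt{3/2}\,K^2 .$$
By Lemma 3.1(b), $H(r^*)\le2(\pi\sqrt{3/2}+1/\sqrt2)K^2\le10K^2$. At $c=1/2$ we have $r^*\equiv1$ and $H(r^*)=H_{\rm none}$, which gives the second claim. ∎

### A.3 Proof of Theorem 3.5

*Step 1: errors occur only where $|g|\le7b$.* Let $M=\|D^2\eta\|_{\rm op}$, so that $b=K^2M+2K^3$. Since $\|D^3\eta\|\le2$, for all $x$ and $|v|\le K$ we have
$$|\eta(x+v)-\eta(x)-\nabla\eta(x)\cdot v|\le\tfrac12b(x),$$
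$$K|\nabla\eta(x+v)-\nabla\eta(x)|\le b(x),\qquad b(x+v)\le2b(x).$$
Let $\mu\in\{0,3\}$. If $x=z-v$ with $z\in A_\mu$ and $v\in R$, then
$$g(x)\ge g(z)-h_R(\nabla\eta(z))-\tfrac12b(z)\ge-\tfrac72b(z)\ge-7b(x).$$

Conversely, given $x$, let $z$ maximize $\eta$ on $x+R$. Then $g(z)\ge g(x)$, and
$$g(z)\ge g(x)+h_R(\nabla\eta(x))-\tfrac12b(x)\ge g(x)+h_R(\nabla\eta(z))-\tfrac32b(x).$$
So $z\in A_0$ whenever $g(x)\ge\frac32b(x)$. Because $b(x)\le2b(z)$, we also have $z\in A_3$ whenever $g(x)\ge0$, which is the approval claim in (ii).

Lemma 3.1(b) now applies in both parts of the theorem and gives
$$H(r_{A_\mu})\le2\,\mathbb E\big[|g|\mathbf 1\{|g|\le7b\}\big]\le2\,\mathbb E(14b-|g|)_+\le56K^3+2\,\mathbb E(14K^2M-|g|)_+.\tag{5}$$

*Step 2: an estimate on the circle.* We prove a weighted sublevel bound of van der Corput type (compare [3]). For every smooth $2\pi$-periodic function $\varphi$ and every $t>0$,
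$$\int_0^{2\pi}(t^2|\varphi''|-|\varphi|)_+\,ds\le2t^3\int_0^{2\pi}|\varphi'''|\,ds.\tag{6}$$
The integrand on the left vanishes where $\varphi''=0$. Since $\varphi''$ has a zero, the rest of the circle is a countable union of open arcs at whose endpoints $\varphi''=0$. Take one such arc $I$ and let $B=\sup_I|\varphi''|$. Then $\int_I|\varphi'''|\ge2B$, and $\varphi'$ is monotone on $I$.

The subarc where $|\varphi'|\le tB$ contributes at most $t^2\int|\varphi''|\le2t^3B$. On each of the at most two remaining subarcs, $\varphi$ is monotone and $|\varphi'|>tB$. Substituting $u=\varphi(s)$ bounds each of their contributions by
$$\frac1{tB}\int_{\mathbb R}(t^2B-|u|)_+\,du=t^3B .$$
So $I$ contributes at most $4t^3B\le2t^3\int_I|\varphi'''|$. Summing over the arcs proves (6).

*Step 3: averaging.* Apply (6) to $\varphi(s)=g(X_s)$ and take expectations. By stationarity and Lemma 3.2(b),
$$\mathbb E(t^2|\varphi''(0)|-|g(x)|)_+\le\sqrt{90}\,t^3 .$$

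Condition on $(W,\xi)$ and diagonalize $D^2\eta(x)$. Then $\varphi''(0)=\pm MN^2+T$, where $N$ is standard normal and $T$ is independent of $N$. Let $N'$ be an independent copy of $N$. For every real $\tau$,
$$2\,\mathbb E|MN^2+\tau|\ge M\,\mathbb E|N^2-N'^2|=M\,\mathbb E|N-N'|\;\mathbb E|N+N'|=4M/\pi .$$
Hence $\mathbb E_Z|\varphi''(0)|\ge M/2$. By Jensen's inequality,
$$\mathbb E(t^2M/2-|g|)_+\le\sqrt{90}\,t^3 .$$
Taking $t^2=28K^2$ in (5) gives $H(r_{A_\mu})\le(56+2\sqrt{90}\cdot28^{3/2})K^3\le3000K^3$. ∎

## B Supplement to Section 4

### B.1 Preliminaries

Under any policy and any regular cost, best responses have two properties.

- **(P1)** $\hat x\in x+R$, since staying at $x$ gives nonnegative utility.
- **(P2)** If $q(z)\ge1/2$, $z-x\in\mathbb R^m\times\{0\}$ and $|z-x|\le\ell$, then $a(x)\ge1/4$. Indeed, $a(x)\ge q(\hat x)-C(\hat x-x)\ge q(z)-C(z-x)$.

Our posteriors have the form $\eta=\theta+\alpha P$, where $P$ is a trigonometric polynomial. Gaussian smoothing multiplies the component of frequency $k$ by $e^{-|k|^2/2}$, so $P$ is the smoothing of another trigonometric polynomial $\tilde P$. We choose $\alpha>0$ with $\alpha\sup|\tilde P|\le1-\theta$. Then $\psi=\theta+\alpha\tilde P$ takes values in $[0,1]$, and the instance is $1$-noisy. When $c<1/2$ we also require $\alpha\sup|\tilde P|<\theta-1/2$, so that $\inf\eta>1/2$.

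### B.2 Proof of Theorem 4.2

Put $\epsilon=\rho/8$ and $g(x)=\alpha P(x_1)$, where $P(s)=(1+\epsilon+\cos s)\sin s$. Then $P(0)=P(\pi)=0$, $P'(0)=2+\epsilon$ and $P'(\pi)=-\epsilon$. Choose $K_0\le1/2$ so that
$$\frac{P(s)}s\ge1,\qquad\frac\epsilon2\le\frac{P(\pi-s)}s\le2\epsilon\qquad\text{for }0<|s|\le2K_0 .$$
Consider any confidence-based policy.

*Case 1: $q(z)<1/2$ whenever $|z_1-\pi|\le2K$.* By (P1), agents with $\pi-x_1\in[K/2,K]$ have $a<1/2$. They also have $g\ge\alpha\epsilon K/4$. So $\mathcal E\ge\alpha\epsilon K/8$ on a slab of width $K/2$.

*Case 2: $q(z)\ge1/2$ for some $z$ with $|z_1-\pi|\le2K$.* Then $|P(z_1)|\le4\epsilon K=\ell/2$. By the intermediate value theorem, $P(s)=P(z_1)$ for some $s$ with $|s|\le\ell/2$. Because the policy is confidence-based, $q\ge1/2$ at every report with first coordinate $s$. By (P2), agents with $x_1\in[-\ell/2,-\ell/4]$ have $a\ge1/4$. They also have $g\le-\alpha\ell/4$. So $\mathcal E\ge\alpha\ell/16$ on a slab of width $\ell/4$.

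The density of $x_1$ is bounded below on $[-1,\pi]$. In both cases, Lemma 3.1(a) gives harm at least $\beta K^2$.

It remains to show that $H_{\rm abst}=0$. The set $\{g\ge0\}$ is the union of the slabs $x_1\in[0,\pi]+2\pi\mathbb Z$. For $x$ in the left half of a slab, take $u\in R$ with the largest first coordinate. Every point of $x+u-R$ has first coordinate in $[x_1,x_1+2K]$ and so lies in the slab. For the right half, take the smallest first coordinate instead. The strict rule therefore approves exactly $\{g\ge0\}$, and its harm is zero by Lemma 3.1(b). ∎

### B.3 Proof of Theorem 4.3

All three parts rest on one lemma, which does not require a noisy posterior.

**Lemma B.1.** *Let $x\sim\mathcal N(0,I_d)$, let the cost be $(m,\rho)$-regular with $K\le1$, and let $g$ depend only on the first $m$ coordinates. Let $\Gamma\subset\{0\}\times[0,1]^{m-1}$ have pairwise distances at least $7K$. Suppose that for some $\lambda>0$, on each ball $B(v,3K)\subset\mathbb R^m$ with $v\in\Gamma$,*
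$$g\ge\lambda\ \text{ where }|x_1|\le\ell/8,\qquad g\le-\lambda\ \text{ where }|x_1|\ge\ell/2 .$$
*Then $H_{\rm all}\ge\chi_m\,|\Gamma|\,\lambda\,\ell^m$, where $\chi_m>0$ depends only on $m$.*

*Proof.* Fix a policy and the last $d-m$ coordinates, which agents cannot change. We show that each $B(v,3K)$ contains a ball of radius $\ell/8$ on which $\mathcal E\ge\lambda/4$.

If $q<1/2$ on $B(v,2K)$, then $a<1/2$ on $B(v,\ell/8)$ by (P1). So $\mathcal E\ge\lambda/2$ there.

Otherwise, choose $z\in B(v,2K)$ with $q(z)\ge1/2$. Move $z$ by $3\ell/4$ along the first axis, away from the hyperplane $x_1=0$, and call the result $z'$. Every point of $B(z',\ell/8)$ is within $\ell$ of $z$, lies in $B(v,3K)$, and has $|x_1|\ge5\ell/8$. By (P2), $\mathcal E\ge\lambda/4$ on this ball.

The balls $B(v,3K)$ are disjoint and lie in $[-3,4]^m$, where the Gaussian density has a positive lower bound depending only on $m$. Integrate over the first $m$ coordinates, then over the rest, and apply Lemma 3.1(a). ∎

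A full grid of spacing $7K$ has $|\Gamma|\ge(7K)^{1-m}$. If the hypothesis holds on this grid, then $H_{\rm all}\ge\chi_m7^{1-m}\rho^m\lambda K$.

*Part (i).* Take
$$g(x)=\alpha(\cos x_1-\cos\omega),\qquad\omega\in[\ell/4,\ell/3].$$
Here $\sup|\tilde P|\le\sqrt e+1$, so $\alpha$ can be chosen to depend only on $c$. The cosine decreases on $[0,3]$, and $\cos s-\cos t\ge(t^2-s^2)/4$ for $0\le s\le t\le1$. Hence Lemma B.1 applies on the full grid with $\lambda=\alpha\ell^2/100$, and
$$H_{\rm all}\ge\tfrac1{100}\,\chi_m7^{1-m}\rho^{m+2}\,\alpha K^3.\tag{7}$$

To obtain an indicator, view $\psi$ as a function of $x_1$ and replace it by the indicator of
$$\Omega_k=\bigcup_{j\in\mathbb Z}\Big[\tfrac jk,\ \tfrac jk+\int_{j/k}^{(j+1)/k}\psi\Big].$$
The function $\mathbf 1_{\Omega_k}-\psi$ has a primitive bounded by $1/k$. Integrating by parts against the Gaussian kernel shows that $\eta$ changes by at most $1/k$ everywhere. By Remark 3.6, $H_{\rm all}$ changes by at most $2/k$, so half of the bound (7) remains for large $k$.

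*Part (ii).* The instance is $1$-noisy, because $\psi=\frac34+\frac{\sqrt e}{12}\cos x_1$ takes values in $[0,1]$. For $c=\frac14-\frac1{12}\cos\omega$ we have $g=\frac1{12}(\cos x_1-\cos\omega)$. So (7) holds with $\alpha=1/12$ whenever $\omega\in[\ell/4,\ell/3]$. The corresponding values of $c$ fill a subinterval of $(0,\frac12)$ of length at least
$$\tfrac1{48}\big(\tfrac19-\tfrac1{16}\big)\ell^2\ge\ell^2/1000 .$$
Integrating (7) over this interval gives the claim.

*Part (iii).* Take $g(x)=\alpha(\sin^{2n}x_2-\sin^2x_1)$. For small $K$, the values $v_2\in[0,1]$ with $\sin^nv_2\in[\ell/4,\ell/3]$ form an interval whose endpoints and length have order $K^{1/n}$. Let $\Gamma$ consist of the grid points whose second coordinate lies in this interval. Then $|\Gamma|=\Omega(K^{1/n+1-m})$.

Since $n\ge2$, we have $K=o(K^{1/n})$. Uniformly on the balls $B(v,3K)$, it follows that
$$\sin^nx_2=(1+o(1))\sin^nv_2,\qquad\sin x_1=(1+o(1))\,x_1 .$$
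On these balls, $g\ge\alpha(\frac1{16}-\frac1{64}-o(1))\ell^2$ where $|x_1|\le\ell/8$, and $g\le-\alpha(\frac14-\frac19-o(1))\ell^2$ where $|x_1|\ge\ell/2$. For small $K$, Lemma B.1 applies with $\lambda=\alpha\ell^2/100$ and gives
$$H_{\rm all}=\Omega\big(K^{1/n+1-m}\cdot K^2\cdot K^m\big)=\Omega\big(K^{3+1/n}\big).\qquad∎$$
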